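# A STORAGE LOWER BOUND FOR RESTARTED ARNOLDI AND OTHER TRANSPOSE-FREE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarting, locking, and purging are meant to retain the convergence of the Arnoldi method within fixed storage. We show that this goal cannot be met in general by any method that uses only products with the matrix and tolerates tiny random errors in them. For $n^{1/2}\log^{3/2}n\le k\le n^{5/8}$ we construct random nonsymmetric matrices of order $n+1$ on which $O(k\log n)$ unrestarted Arnoldi steps give the leftmost eigenvector with an inverse polynomial residual. This remains true under inverse polynomial perturbations of the matrix. Suppose that products carry independent Gaussian errors of size $2^{-L}$, where $100\log_2n\le L\le n^{1/8}$. Then every randomized algorithm that keeps $S$ bits between products, $n\le S\le k^2/\log^3n$, needs more than $k^2/(L\sqrt S\log^2n)$ products. With logarithmic precision and polylogarithmically many stored vectors, the cost can thus rise from $n^{5/8}$ to $n^{3/4}$, up to logarithms. The same separation holds between GMRES and limited-storage linear solvers. Products with the transpose and error-free products are not covered.

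**Key words.** Arnoldi method, restarting, deflation, GMRES, storage, lower bounds

**AMS subject classifications.** 65F15, 65F10, 65Y20, 68Q17

## 1. Introduction.

The Arnoldi method [1] stores one long vector for every matrix–vector product. Explicit restarting [21], implicit restarting [25], and the Krylov–Schur method [26] all cap this storage. Lehoucq and Sorensen [16] supplied the tools for deciding what such an iteration keeps. A converged Ritz vector is either *locked*, and occupies storage from then on, or *purged*, and forgotten. They observed that the size of the basis affects the number of products, and that no analysis was available for choosing it.

Behind these techniques lies a basic question. Is the slowdown caused by restarting a defect of known shift and deflation strategies, or is it the price of forgetting? We prove that for nonsymmetric matrices some of it is unavoidable. The algorithms that we consider need not be Krylov methods. They may compress, sketch, and randomize, and they may compute without limit between products. They must reach the matrix only through products $x\mapsto Ax$, tolerate minute random errors in those products, and carry a bounded number of bits from one product to the next. The comparison is with unrestarted Arnoldi using the same inexact products, so the gap is due to storage and not to precision.

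The construction starts from the situation of [16, §10.4], where dominant unwanted eigenvalues hide a small wanted one. Our matrices have many dominant eigenvalues. Any successful iteration must repeatedly produce new directions from which the dominant components have been purged, and a short run with little storage cannot do so.

The main difficulty is that products are linear. A purged direction need never be formed. It is enough for it to lie in the span of all vectors multiplied so far, including those long forgotten. We deal with this by continuing one past in two slightly different ways. With a small but sufficient probability, both continuations use the same combination of old vectors, which then cancels from their difference.

The model and the main theorem are stated in §2. Unrestarted Arnoldi is analyzed in §3. Short runs are shown in §4 to be unable to purge, and §5 identifies what a successful run must compute. The lower bound is proved in §6. Earlier work is compared in §7.

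The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_j$ is the $j$th largest singular value. Logarithms are natural unless marked. The letter $C$ denotes an absolute constant that may change between occurrences, and $n$ is always sufficiently large.

## 2. Iterations with fixed storage.

DEFINITION 2.1. An *$S$-bit iteration* for a matrix $M$ has states $\psi_t\in\{0,1\}^S$, with $\psi_0=0$, and free access to a random string $\omega$ independent of $M$. At step $t$ it computes from $(t,\psi_{t-1},\omega)$ a vector $x_t$ with $\|x_t\|\le1$, called a *query*, and receives
$$Mx_t+\eta\nu_t,\qquad \eta=2^{-L}. \tag{2.1}$$
The $\nu_t$ are independent standard Gaussian vectors. The state $\psi_t$ is computed from (2.1) and $(t,\psi_{t-1},\omega)$. The output is computed from the last state and $\omega$. All of these maps are arbitrary measurable functions.

Any restarted Arnoldi iteration with $v$ basis vectors and $w$-bit numbers is of this form with $S=O(vnw)$, whatever its shifts and its rules for locking and purging.

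The parameters will satisfy
$$k\le n^{5/8},\qquad n\le S\le k^2/\log^3n,\qquad 100\log_2n\le L\le n^{1/8}. \tag{2.2}$$
Put
$$m=\lfloor n/\log^2n\rfloor,\quad \epsilon=n^{-10},\quad \gamma=n/k^2,\quad \mu=1+\gamma,\quad \Lambda=\operatorname{diag}(j^{-2})_{j=1}^m ,$$
so that $n^{-1/4}\le\gamma\le\log^{-3}n$. Let $Z\in\mathbf R^{m\times n}$ have $N(0,1)$ entries and $G\in\mathbf R^{n\times n}$ have $N(0,1/n)$ entries, all independent. With $b=e_1$, define
$$D=\epsilon I+\tfrac1nZ^T\Lambda Z,\qquad B=(\mu I-G)D,\qquad A=\begin{bmatrix}B&-b\\0&0\end{bmatrix}.$$
The *eigenvector problem* is to find a unit vector $v$ with $\|Av\|\le n^{-16}$, using products with $A$. The *linear system* is to find $x$ with $\|Bx-b\|\le1/n$, using products with $B$.

THEOREM 2.2. *Assume (2.2).*

(a) *With probability $1-o(1)$ the following hold. We have $\|A\|\le11$ and $\|B^{-1}\|\le n^{14}$. Zero is a simple eigenvalue of $A$, and all other eigenvalues have real part at least $n^{-11}$. For every $E$ with $\|E\|\le n^{-70}$ and every unit $v_1$ with $|e_{n+1}^Tv_1|\ge1/n$, the unit vector minimizing $\|(A+E)v\|$ over the Krylov space $\mathcal K_{\lceil Ck\log n\rceil}(A+E,v_1)$ solves the eigenvector problem. Likewise, $\lceil Ck\log n\rceil$ steps of GMRES on $B+E$ solve the linear system whenever $\|E\|\le n^{-70}$.*

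(b) *Every $S$-bit iteration that solves either problem with probability at least $1/2$ uses more than*
$$T_*=\frac{k^2}{L\sqrt S\,\log^2n}$$
*products. The probability is over the matrix, the errors, and $\omega$.*

Some comments precede the proof.

1. The minimizer in (a) is the refined Ritz vector [14] for the target zero, and it is obtained from the Hessenberg matrix. Arnoldi with product errors $F$ and basis $V$ is exact Arnoldi for $A+FV^T$, so (a) covers the products (2.1). Rounding errors of the Householder implementation can be absorbed in $E$ in the same way [10]. Words of $O(\log n)$ bits therefore suffice.
2. Take $k=n^{5/8}$ and $L=O(\log n)$. Unrestarted Arnoldi needs $O(n^{5/8}\log n)$ products. An iteration with $v\le n^{1/4}/\log^5n$ vectors of $O(\log n)$-bit words needs $\Omega(n^{3/4}v^{-1/2}\log^{-7/2}n)$. Matching Arnoldi up to logarithms requires $n^{1/4-o(1)}$ vectors.
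3. The gap remains polynomial when the errors are as small as $2^{-n^{0.1}}$. Part (b) also applies to any method that tolerates arbitrary errors of norm $2\sqrt n\,\eta$, provided that its success probability is a constant larger than $1/2$.

We use two standard facts about Gaussian matrices.

**(G1)** If $X$ is a $p\times q$ standard Gaussian matrix with $p\ge q$, its singular values lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. Also $\mathbf E\|X\|\le\sqrt p+\sqrt q$ and $\mathbf E\,e^{\theta(\|X\|-\mathbf E\|X\|)}\le e^{\theta^2/2}$. See [8].

**(G2)** Let $q_1,q_2,\dots$ be orthonormal, with $q_t$ determined by $Gq_1,\dots,Gq_{t-1}$ and by data independent of $G$. Then the $Gq_t$ are independent $N(0,I/n)$ vectors, independent of those data. Given them, $G$ has its original distribution on the orthogonal complement of the $q_t$. This follows by induction from rotational invariance.

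Let $P$ be the orthogonal projector onto the null space of $Z$, so that $DP=\epsilon P$. Let $d_1\ge\dots\ge d_m$ be the other eigenvalues of $D$. By (G1), with probability $1-o(1)$,
$$\|G\|\le3,\qquad\|Z\|\le2\sqrt n,\qquad \tfrac12j^{-2}\le d_j\le2j^{-2}\quad(1\le j\le m). \tag{2.3}$$
In that case $\|B\|\le10$.

## 3. The unrestarted Arnoldi factorization.

The spectrum of $B$ lies in a tiny disk and a thin sector. Put $\vartheta=7/\log n$ and
$$\mathcal D=\{|z-\epsilon\mu|<\epsilon(1+\gamma/2)\},\quad \mathcal S=\{|z|>\tfrac1{8m^2},\ |\arg z|<\vartheta\},\quad \mathcal O=\{|z|<\epsilon\gamma/4\}.$$
The closures of these three sets are disjoint.

LEMMA 3.1. *With probability $1-o(1)$, $\|(B-zI)^{-1}\|\le n^{14}$ for all $z\notin\mathcal D\cup\mathcal S$.*

*Proof.* Work in an orthonormal eigenbasis of $D$, which leaves the distribution of $G$ unchanged. Assume (2.3). By (G1) we may also assume that the leading $m\times m$ block of $G$ has norm at most $3/\log n$. Put $\xi=\mu-z/\epsilon$ and $\rho=1+\gamma/2$. Then $|\xi|\ge\rho$ and
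$$B-zI=(F-G)D,\qquad F=\operatorname{diag}(\mu-z/d_1,\dots,\mu-z/d_m,\ \xi I_{n-m}).$$
It suffices to show that $\|(F-G)^{-1}\|\le n^4$.

Since $z\notin\mathcal S$, we have $|\mu-z/d_j|\ge6/\log n$. The leading block of $F-G$ therefore has an inverse of norm at most $\frac13\log n$. If $|\xi|\ge\log^2n$, the Schur complement differs from $\xi I$ by at most $3+3\log n$, and the bound follows.

If $|\xi|\le\log^2n$, then $\|F-R^{-1}\|\le n^{-7}$, where $R=\operatorname{diag}(\mu^{-1}I_m,\xi^{-1}I_{n-m})$. Since $(R^{-1}-G)^{-1}=R\sum_j(GR)^j$, it is enough to prove
$$\sum_{j\ge0}\|(GR)^j\|\le n^2\quad\text{for all }|\xi|\ge\rho. \tag{3.1}$$

Let $j\le j_0=\lceil10\gamma^{-1}\log n\rceil\le n^{1/3}$. Apply (G2) to the first $j$ Arnoldi vectors of $G$ and $e_1$. This gives $\|G^je_1\|\le\|\Gamma\|^j$ for an $n\times j$ matrix $\Gamma$ with independent $N(0,1/n)$ entries. By (G1) and the inequality $x\le e^{x-1}$,
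$$\mathbf E\|G^j\|_F^2\le n\exp\big(2j\sqrt{j/n}+2j^2/n\big)\le10n .$$
All mixed moments of the entries of $G$ are nonnegative, and $R$ is diagonal. Hence $\mathbf E\|(GR)^j\|_F^2\le10n\rho^{-2j}$ for $|\xi|=\rho$.

The entries of $(GR)^j$ are polynomials of degree at most $j$ in $1/\xi$. The supremum of $\|(GR)^j\|_F^2$ over $|\xi|\ge\rho$ is therefore at most $j+1$ times its mean over $|\xi|=\rho$. By Markov's inequality, with probability $1-O(j_0^2/n)$ we have $\|(GR)^j\|\le n\rho^{-j}$ for all $j\le j_0$ and $|\xi|\ge\rho$. Since $n\rho^{-j_0}\le1/2$, the sum in (3.1) is at most $2nj_0$. □

The next lemma builds a filter that removes $O(k)$ dominant eigenvalues exactly and damps the other unwanted ones.

LEMMA 3.2. *Let $M$ have order at most $n+1$. Suppose that $\sigma_j(M)\le C/j^2$ for all $j$, and that $\|(M-zI)^{-1}\|\le n^{26}$ outside $\mathcal D\cup\mathcal S\cup\mathcal O$. Let $P_M$ be the spectral projector for the eigenvalues in $\mathcal O$. There is a real polynomial $p$ of degree at most $Ck\log n$, with $p(0)=1$ and no zero in $|z|<\epsilon$, such that*
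$$\|p(M)(I-P_M)\|\le n^{-20}.$$

*Proof.* Order the eigenvalues $\lambda_j$ by decreasing modulus. Weyl's inequality $\prod_{i\le j}|\lambda_i|\le\prod_{i\le j}\sigma_i$ gives $|\lambda_j|\le C/j^2$. Choose $r\in[k^{-2},2k^{-2}]$ at distance at least $r/n^2$ from every $|\lambda_j|$. At most $Ck$ eigenvalues exceed $r/2$ in modulus, and the moduli of the others sum to at most $Ckr$. Thus, for $|z|=r$,
$$\|(M-zI)^{-1}\|\le\frac{\prod_j(1+\sigma_j(M)/r)}{r\prod_j|1-\lambda_j/z|}\le n^{Ck}. \tag{3.2}$$

Let $\Sigma=\overline{\mathcal S}\cap\{|z|\le r\}$ and $a=1/(16m^2)$. The set $\Sigma$ lies in the convex lens $\mathcal L$ given by $|\arg((z-a)/(4r-z))|\le3\vartheta$. The exterior of $\mathcal L$ is mapped conformally onto the exterior of the unit disk, with infinity fixed, by
$$\Phi=\frac{1+w}{1-w},\qquad w(z)=\Big(\frac{z-a}{z-4r}\Big)^{\pi/(2\pi-6\vartheta)} .$$
For a convex set, the polynomial part $F_d$ of $\Phi^d$ satisfies $|F_d-\Phi^d|\le1$ outside the set, and hence $|F_d|\le2$ on it [15].

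The exponent in $w$ is $\frac12+O(1/\log n)$, so $w(0)\ge k/(Cm)$. Some $d\le C(m/k)\log n$ therefore has $\Phi(0)^d\ge n^{12}$. The polynomial $h=F_d/F_d(0)$ satisfies $|h|\le3n^{-12}$ on $\Sigma$. For $|z|\le3\epsilon$ it satisfies $h(z)=1+O(d\epsilon/a+n^{-12})=1+O(n^{-6})$. Consequently $f(z)=(1-z/(\epsilon\mu))h(z)$ has modulus at most $1-\gamma/4$ on $\overline{\mathcal D}\cup\Sigma$.

Next put
$$g(z)=\Big(1-\frac z{2r}\Big)^l\prod_{|\lambda_j|>r}\Big(1-\frac z{\lambda_j}\Big).$$
On $\Sigma$ we have $|g(z)|\le\exp(-(l/4-Ck)|z|/r)$. A suitable $l=O(k\log n)$ makes $|g|\le1$ on $\Sigma$, and makes $|g|$ smaller than the reciprocal of the bound (3.2) on the arc $|z|=r$. Also $|g|\le2$ on $\overline{\mathcal D}$.

Take $p=f^ig$ with $i=\lceil200\gamma^{-1}\log n\rceil$. The factor $g$ annihilates the invariant subspace of the eigenvalues with $|\lambda_j|>r$. Hence $p(M)(I-P_M)$ is the Cauchy integral of $p(z)(zI-M)^{-1}$ over $\partial\mathcal D$ and $\partial\Sigma$, where the integrand has norm at most $2n^{-24}$. The degree of $p$ is at most $Cm\log^2n/(\gamma k)+Ck\log n\le Ck\log n$. □

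*Proof of Theorem 2.2(a).* Assume (2.3) and the conclusion of Lemma 3.1. These give the statements about norms and eigenvalues. Block inversion gives $\|(A-zI)^{-1}\|\le n^{25}$ outside $\mathcal D\cup\mathcal S\cup\mathcal O$. Since $\sigma_{j+1}(A)\le\sigma_j(B)\le10/j^2$, Lemma 3.2 applies to both $B+E$ and $A+E$.

For $M=B+E$ we have $P_M=0$. The GMRES iterate [22] then satisfies $\|Mx-b\|\le n^{-20}$ and $\|x\|\le3n^{14}$, and so it solves the linear system.

For $M=A+E$, integration over $\partial\mathcal O$ gives $\|P_M-P_A\|\le n^{-30}$. Here $P_A=v_*e_{n+1}^T$ with $v_*=(B^{-1}b;1)$. Thus $P_M$ has rank one and $\|P_Mv_1\|\ge1/(2n)$. Since $AP_A=0$, the corresponding eigenvalue $\lambda$ satisfies $|\lambda|\le12n^{-30}$. The location of the zeros of $p$ then gives $|p(\lambda)|\ge1/2$. The Krylov vector $x=p(M)v_1$ is within $n^{-20}$ of $p(\lambda)P_Mv_1$, so $\|Mx\|\le n^{-17}\|x\|$. The minimizer does at least as well. □

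## 4. Purging with few products.

Call a subspace *purged* if $\|Zx\|\le n^{-2}\|x\|$ for all of its vectors. We show that a short computation is extremely unlikely to span a purged subspace, even with unlimited storage. The reason is that a polynomial of low degree cannot be small on average at the points $j^{-2}$.

LEMMA 4.1. *Let $q$ be a polynomial of degree at most $s$ with $q(0)=1$. There is a set $\mathcal I\subset\{1,\dots,m\}$ of at least $m-s$ indices such that $\prod_{j\in\mathcal I}|q(j^{-2})|\ge n^{-2s^2}$.*

*Proof.* A factor $1-\zeta\lambda$ of $q$ has modulus at least $|1-w^2/j^2|$ at $\lambda=j^{-2}$, where $w=|\zeta|^{1/2}$. Let $l$ be an integer nearest to $w$. If $l\ge1$, Euler's product gives
$$\prod_{j\ge1,\ j\ne l}\Big|1-\frac{w^2}{j^2}\Big|=\frac{l^2|\sin\pi w|}{\pi w\,|l-w|\,(l+w)}\ge\frac16 .$$
If $l=0$, the product is at least $2/\pi$. The factors are at least one for $j\le w/\sqrt2$ and at most one afterward. Every partial product is therefore at least $1/6$.

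Form $\mathcal I$ by deleting the index $l$ of each factor of $q$. If $w\ge2m$, all terms with $j\le m$ are at least one. Otherwise each deleted term is at most $4m^2$. Each factor of $q$ thus contributes at least $\frac16(4m^2)^{-s}\ge n^{-2s}$. □

THEOREM 4.2. *Let $s\le m/4$. Suppose that an algorithm, whose randomness is independent of $Z$, adaptively chooses $x_1,\dots,x_s$ of norm at most $2$ and receives $Dx_t+\eta^2\nu_t$. The probability that the span of the $x_t$ contains a purged subspace of dimension $J$ is at most*
$$2^{CLs^2}n^{-mJ}+e^{-n^3}.$$

*Proof.* We may fix the algorithm's randomness and assume $J\le s$. Orthonormalize the queries to $q_1,\dots,q_s$, adding a new direction by a fixed rule whenever a query is dependent. Write $Q=[q_1,\dots,q_s]$, $x_t=Qc_t$, $u_t=Zq_t$, and $U=ZQ$. The $t$th answer is equivalent to
$$y_t=Z^Tw_t+\eta^2\nu_t,\qquad w_t=\Lambda Uc_t/n .$$
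Expose the data in the order $u_1,y_1,u_2,y_2,\dots$. Except with probability $e^{-n^3}$, all of these vectors have norm at most $n^6$. We restrict attention to that event.

We first bound the density of $U$. Given the data before $u_t$, the likelihood of $Z$ splits into a factor involving $Zq_t$ and a factor that does not involve it. The first comes from the observations $q_t^Ty_i=w_i^Tu_t+\eta^2q_t^T\nu_i$ with $i<t$. Put $W=[w_1,\dots,w_{t-1}]$. Then $u_t$ is conditionally Gaussian, with covariance $(I+\eta^{-4}WW^T)^{-1}$ and mean
$$W(W^TW+\eta^4I)^{-1}[y_1,\dots,y_{t-1}]^Tq_t .$$
The covariance is at most $I$ and has determinant at least $2^{-CLs}$. The mean equals $\Lambda Uh$, where $h$ is supported on the first $t-1$ coordinates and $\|h\|\le2^{5L}$.

Let $\phi$ denote the standard Gaussian density in any dimension. The conditional density of $u_t$ is at most $2^{CLs}\max_h\phi(u_t-\Lambda Uh)$, where the maximum is over all such $h$. This bound does not involve the $y_i$. Multiply over $t$ and integrate out $y_s,\dots,y_1$. On our event, the density of $U$ is at most
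$$2^{CLs^2}\max_H\phi(U-\Lambda UH), \tag{4.1}$$
where $H$ ranges over strictly upper triangular matrices with columns of norm at most $2^{5L}$. Rounding the entries of $H$ to multiples of $2^{-7L}$ changes (4.1) by at most a factor of two. Hence only $2^{CLs^2}$ matrices $H$ need be considered.

A purged subspace gives a matrix $K\in\mathbf R^{s\times J}$ with orthonormal columns and $\|UK\|\le n^{-2}$. If this is relaxed to $\|UK\|\le2n^{-2}$, then $K$ may be taken from a fixed net of $n^{CsJ}$ such matrices. It remains to prove, for fixed $H$ and $K$, that
$$\int_{\|UK\|\le2n^{-2}}\phi(U-\Lambda UH)\,dU\le n^{2s^2-mJ}. \tag{4.2}$$

Row $j$ of $U-\Lambda UH$ is row $j$ of $U$ multiplied by $I-j^{-2}H$, which has determinant one. The integral is therefore at most
$$\prod_{j=1}^m\Pr\{\|g^TM_j\|\le2n^{-2}\},\qquad M_j=(I-j^{-2}H)^{-1}K,\quad g\sim N(0,I_s).$$
Complete $K$ to an orthogonal matrix $[K,K_\perp]$. Jacobi's identity for complementary minors gives
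$$q(\lambda):=\det\big(K^T(I-\lambda H)^{-1}K\big)=\det\big(K_\perp^T(I-\lambda H)K_\perp\big).$$
So $q$ is a polynomial of degree at most $s$ with $q(0)=1$. Moreover $\det(M_j^TM_j)^{1/2}\ge|q(j^{-2})|$. Bounding the density of $g^TM_j$ by its maximum shows that the $j$th probability is at most $(2n^{-2})^J/|q(j^{-2})|$. Use this bound for the indices of Lemma 4.1, and use the bound one for the others. The result is $(2n^{-2})^{J(m-s)}n^{2s^2}$, which implies (4.2). □

## 5. What a successful iteration must compute.

We next show that any method for $(\mu I-G)x=b$ leaves many nearly fixed vectors of $G$ in the span of its queries. They are spread over the whole run.

LEMMA 5.1. *There are absolute constants $\kappa,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ and $1\le T\le\gamma n$, and let $q_1,\dots,q_T$ be as in (G2). With probability at least $0.9$, one of these statements holds.*

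(i) *Every $x\in\operatorname{span}\{q_1,\dots,q_T\}$ has $\|(\mu I-G)x-b\|\ge\sqrt{\gamma/2}$.*

(ii) *There are $\tau\le T$ and numbers $\beta_t$ with $|\beta_t|\le\kappa$ such that*
$$\sum_{t\le\tau}\beta_t^2\ge\frac1\gamma,\qquad\Big\|(G-I)\sum_{i\le t}\beta_iq_i\Big\|\le\kappa\quad\text{for all }t\le\tau .$$

*Proof.* Put $g_t=Gq_t$, and let $\hat g_t$ be its component orthogonal to $b,q_1,\dots,q_t,g_1,\dots,g_{t-1}$. Starting from $a_0=b$, define
$$\beta_t=a_{t-1}^Tq_t,\qquad \alpha_t=\frac{\mu\beta_t-a_{t-1}^Tg_t}{\|\hat g_t\|^2},\qquad a_t=a_{t-1}+\alpha_t\hat g_t .$$
Induction shows that
$$a_t^Tb=1,\qquad a_t^Tq_i=\beta_i,\qquad a_t^T(\mu I-G)q_i=0\qquad(i\le t). \tag{5.1}$$
Let $\varphi_t=\sum_{i\le t}\beta_i^2$ and $r_t=a_t-\sum_{i\le t}\beta_iq_i$. Then
$$\|a_t\|^2=\varphi_t+\|r_t\|^2,\qquad \|r_t\|^2=\|r_{t-1}\|^2-\beta_t^2+\alpha_t^2\|\hat g_t\|^2 .$$
With $f_t=\beta_tg_t-\alpha_t\hat g_t$ we also have
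$$(G-I)\sum_{i\le t}\beta_iq_i=r_t-b+\sum_{i\le t}f_i. \tag{5.2}$$

Let $\mathbf E_t$ denote expectation given everything before $g_t$. The vector $\hat g_t$ is symmetrically distributed, and it is independent of $a_{t-1}^Tg_t\sim N(0,\|a_{t-1}\|^2/n)$. The variable $n\|\hat g_t\|^2$ is chi-squared with at least $n-2T$ degrees of freedom, so $\mathbf E_t\|\hat g_t\|^{-2}\le(1-4\gamma)^{-1}$. Consequently $\mathbf E_tf_t=0$, $\mathbf E_t\alpha_t\|\hat g_t\|^2=\mu\beta_t$, and
$$\mathbf E_t\,\alpha_t^2\|\hat g_t\|^2\le\beta_t^2+\theta_t,\qquad\theta_t:=C\gamma\beta_t^2+2\|a_{t-1}\|^2/n .$$
Expanding the squares gives $\mathbf E_t\|r_t\|^2\le\|r_{t-1}\|^2+\theta_t$ and $\mathbf E_t\|f_t\|^2\le\theta_t$.

Let $\kappa_0\ge1$ be a constant and take $\gamma_0\le1/\kappa_0$. Let $\tau$ be the first $t$ for which $\varphi_t\ge1/\gamma$, or $\|r_t\|^2>\kappa_0$, or $t=T$. For $t\le\tau$ we have $\beta_t^2\le\|r_{t-1}\|^2\le\kappa_0$. Hence $\varphi_\tau\le2/\gamma$ and $\|a_{t-1}\|^2\le2/\gamma$. Since $T\le\gamma n$, the sum $\sum_{t\le\tau}\theta_t$ is bounded by a constant that does not depend on $\kappa_0$.

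Choose $\kappa_0$ large. By the inequalities of Markov and Doob, with probability at least $0.9$ both $\|r_\tau\|^2\le\kappa_0$ and $\max_{t\le\tau}\|\sum_{i\le t}f_i\|^2\le\kappa_0$. Suppose that this occurs. If $\varphi_\tau\ge1/\gamma$, then (5.2) gives (ii) with $\kappa=3\sqrt{\kappa_0}$. Otherwise $\tau=T$ and $\|a_T\|^2\le2/\gamma$. By (5.1), $a_T^T(b-(\mu I-G)x)=1$ for every $x$ in the span, which gives (i). □

## 6. The lower bound.

This section proves Theorem 2.2(b). It is enough to treat the linear system. A product with $A$ can be simulated by one with $B$. If $v=(x;\alpha)$ solves the eigenvector problem and $\|B^{-1}\|\le n^{14}$, then $|\alpha|\ge n^{-14}/2$, so $x/\alpha$ solves the linear system.

Suppose then that an $S$-bit iteration solves the linear system with probability at least $1/2-o(1)$, using at most $T_*$ products. We shall define an event and obtain incompatible lower and upper bounds for its probability.

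### 6.1. A productive epoch.

With $\kappa$ from Lemma 5.1, put $\ell=8\cdot10^4\kappa^2$ and
$$J=2\lceil S/m\rceil,\qquad N=\Big\lfloor\frac1{3(\ell+\kappa^2)\gamma J}\Big\rfloor,\qquad s=\Big\lceil\frac{T_*+1}N\Big\rceil,\qquad T=Ns .$$
By (2.2), $\gamma J\le5/\log n$, both $J$ and $N$ are at most $n^{1/4}$, and $T_*\ge n^{3/8}$. Hence $N\ge1$ and $T\le2T_*$. Direct substitution gives
$$J\le T,\quad LT\le n^{3/4}\le\gamma n,\quad s\le C\gamma JT,\quad Ls^2\le CS,\quad\gamma(LT)^3\le mn. \tag{6.1}$$
Extend the iteration to $T$ steps, the last query being its normalized output. Divide the steps into $N$ *epochs* of length $s$.

We need the queries to be quantitatively independent. Replace $x_t$ by $\hat x_t=x_t+(\eta/n)\zeta_t$, where the $\zeta_t$ are independent uniform unit vectors that become part of $\omega$. When $\|B\|\le10$, this shifts each answer by at most $10\eta/n$. The relative entropy of the two runs is $O(T/n^2)$. The joint law of $B$, $\omega$, and the states therefore changes by $o(1)$ in total variation.

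In the original run the $\zeta_t$ are independent of the $x_t$. With probability $1-O(Tn^{-3/2})$, each $\hat x_t$ is then at distance at least $\eta n^{-3}$ from the span of the others. So in the modified run, with probability $1-o(1)$,
$$\sigma_{\min}[\hat x_1,\dots,\hat x_t]\ge2^{-2L}\qquad(t\le T). \tag{6.2}$$
Since $\|B^{-1}\|\le n^{14}$ with probability $1-o(1)$, a multiple of $\hat x_T$ has residual at most $2/n$ with probability at least $1/2-o(1)$. From now on we use the modified iteration. Its queries have norm at most $2$ and are almost surely linearly independent.

Orthonormalize $D\hat x_1,\dots,D\hat x_T$ to $q_1,\dots,q_T$. Given $Z$, $\omega$, and the errors, these vectors are as in (G2). Alternative (ii) of Lemma 5.1 therefore holds with probability at least $0.4-o(1)$.

Assume (ii). Within each epoch, group the indices $t\le\tau$ greedily into consecutive windows on which $\ell\le\sum\beta_t^2\le\ell+\kappa^2$. A remainder of weight less than $\ell$ may be left over. By the choice of $N$, some epoch contains $2J$ windows. The normalized sums $\sum\beta_tq_t$ over these windows are orthonormal vectors $y$ with $\|(G-I)y\|\le2\kappa/\sqrt\ell$. On their span, the squared singular values of $G-I$ sum to at most $8J\kappa^2/\ell=10^{-4}J$. At least $J$ of these singular values are thus at most $0.01$.

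By (G1) and (G2), we also have $\|(I-P)G[q_1,\dots,q_T]\|\le0.01$ with probability $1-o(1)$, because $m$ and $T$ are $o(n)$.

It follows that there is a fixed epoch, with steps $t_0+1,\dots,t_0+s$, that is *productive* with probability at least $1/n$. This means that (2.3) holds, that (6.2) holds for $t=t_0+s$, and that some $Y\in\mathbf R^{n\times J}$ with orthonormal columns in $\operatorname{span}\{q_{t_0+1},\dots,q_{t_0+s}\}$ satisfies
$$\|GY-Y\|\le0.01,\qquad\|(I-P)Y\|\le0.02. \tag{6.3}$$
Fix a measurable choice of $Y$, and let $Y=0$ when the epoch is not productive.

### 6.2. Two continuations of one past.

Let $G_0,\Delta_1,\Delta_2$ be independent copies of $G$. Run the first $t_0$ steps with $G_0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{q_1,\dots,q_{t_0}\}$. The *past* $\mathcal F$ consists of $Z$, $\omega$, the errors so far, and $G_0q_1,\dots,G_0q_{t_0}$. Put
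$$\delta^2=C_1LT/n,\qquad c=\sqrt{1-\delta^2},$$
where $C_1$ is a large constant chosen below. By (6.1), $n^{-1/2}\le\delta=o(1)$. For $i=1,2$, continue through the epoch with independent errors and with the matrix
$$G_i=G_0\Pi+(cG_0+\delta\Delta_i)(I-\Pi). \tag{6.4}$$
By (G2), each continuation together with the past is distributed as the original run. Let $\mathcal E$ be the event that the $2s$ new queries of the two continuations, without any old query, span a space containing a purged subspace of dimension $J/2$.

LEMMA 6.1. $\Pr(\mathcal E)\ge2^{-7LTJ}$.

*Proof.* Let $Y_i$ be the matrix $Y$ of continuation $i$. Put $W_i=PY_i$ and $W_i'=(I-\Pi)W_i$.

We first show that $W_i$ is correlated with $\Delta_i$. In a productive continuation $\Pi Y_i=0$, so both $W_i$ and $W_i'$ are within $0.02$ of $Y_i$. By (2.3) and (6.3),
$$\|W_i^TG_iW_i'-I\|\le0.13 .$$
Given $\mathcal F$, the matrix $H_i=(c\Delta_i-\delta G_0)(I-\Pi)$ is independent of $G_i$ and is distributed as $\Delta_i(I-\Pi)$. Furthermore,
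$$\Delta_i(I-\Pi)=\delta G_i(I-\Pi)+cH_i .$$
Condition on $\mathcal F$, $G_i$, and the errors. By (G1) and Markov's inequality, $\|W_i^TH_iW_i'\|\le4\sqrt{J/n}\le\delta/4$ with probability at least $1/2$. Call continuation $i$ *good* if it is productive, $\|\Delta_i\|\le3$, and
$$\|W_i^T\Delta_iW_i'-\delta I\|\le\delta/2. \tag{6.5}$$
A continuation is good with probability at least $1/(3n)$.

Next we arrange for the old queries to cancel. Let $X_0=[\hat x_1,\dots,\hat x_{t_0}]$. For a good continuation write
$$D^{-1}Y_i=X_i+X_0R_i,$$
where the columns of $X_i$ lie in the span of its new queries. By (6.2), $\|R_i\|\le2^{2L}/\epsilon\le2^{3L}$. Divide the possible matrices $R_i$ into at most $2^{5LTJ}$ cubes of side $2^{-L}$. Given $\mathcal F$ and $G_0$, the continuations are independent and identically distributed. Two applications of the Cauchy–Schwarz inequality give
$$\Pr\{\text{both are good, and }R_1,R_2\text{ lie in one cube}\}\ge(3n)^{-2}2^{-5LTJ}\ge2^{-6LTJ}. \tag{6.6}$$

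We must exclude the possibility that $W_1$ and $W_2$ cancel as well. Suppose that continuation 1 is good and $\sigma_{J/2}(W_1-W_2)\le\delta/50$. Then some $K\in\mathbf R^{J\times J/2}$ with orthonormal columns satisfies $\|(W_1-W_2)K\|\le\delta/50$. The same bound holds for $(W_1'-W_2')K$. By (6.5), the matrix $K^TW_2^T\Delta_1W_2'K$ is within $0.62\,\delta$ of $\delta I$. Therefore
$$n\|W_2^T\Delta_1W_2'\|_F^2\ge n\delta^2J/18 .$$
But $W_2$ and $W_2'$ are independent of $\Delta_1$ and have norm at most one. The left side is thus stochastically dominated by a chi-squared variable with $J^2$ degrees of freedom. The probability of this inequality is at most $2^{J^2/2}e^{-C_1LTJ/72}$. Since $J\le T$, a large $C_1$ makes this less than half the bound in (6.6).

With probability at least $2^{-7LTJ}$, then, the event in (6.6) occurs and $\sigma_{J/2}(W_1-W_2)>\delta/50$. In this case $\|X_0(R_1-R_2)\|\le1$. Consider
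$$X=X_1-X_2=D^{-1}(Y_1-Y_2)-X_0(R_1-R_2).$$
Its columns lie in the span of the new queries. By (2.3), $\|ZD^{-1}\|\le4\sqrt n\,m^2$, so $\|ZX\|\le n^3$. Since $PD^{-1}=P/\epsilon$, every $v$ in a subspace of dimension $J/2$ satisfies
$$\|Xv\|\ge\|PXv\|\ge\Big(\frac{\delta}{50\epsilon}-1\Big)\|v\|\ge n^9\|v\| .$$
The image of this subspace under $X$ is purged and has dimension $J/2$. □

### 6.3. Removing the past.

The past may determine a great deal about $Z$, and (6.4) involves the past. We now show that little of this information reaches the two continuations. The storage bound is used only here.

LEMMA 6.2. $\Pr(\mathcal E)^2\le e^{2ns\delta^4}\,2^{S+CLs^2}\big(n^{-mJ/2}+e^{-n^3}\big)$.

*Proof.* We modify the experiment twice.

First replace $c$ by $1$ in (6.4), and write $\Pr'$ for the new law. Condition on $\mathcal F$, $\Delta_1$, $\Delta_2$, and the errors. The two continuations use $cG_0(I-\Pi)$ only through $2s$ adaptive products. By (G2), their queries are a fixed function of $2ns$ independent Gaussian variables, whose variance changes from $c^2/n$ to $1/n$. For one such variable, the likelihood ratio has second moment $(1-\delta^4)^{-1/2}$ under the new law. The Cauchy–Schwarz inequality gives
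$$\Pr(\mathcal E)^2\le(1-\delta^4)^{-ns}\,{\Pr}'(\mathcal E)\le e^{2ns\delta^4}\,{\Pr}'(\mathcal E). \tag{6.7}$$

Under $\Pr'$, the answer to the query $\hat x_t$ in continuation $i$ is
$$(\mu I-G_0)D\hat x_t-\delta\,\Gamma_i\rho_{i,t}+\eta\nu_{i,t}. \tag{6.8}$$
Here $\rho_{i,t}\in\mathbf R^s$ lists the coordinates of $(I-\Pi)D\hat x_t$ in the basis $q_{t_0+1},\dots,q_t$ of that continuation, padded with zeros. The columns of $\Gamma_i$ are the images of these basis vectors under $\Delta_i$. By (G2), we may instead draw $\Gamma_1$ and $\Gamma_2$ in advance, with independent $N(0,1/n)$ entries, independently of $\mathcal F$ and $G_0$.

Let $\mathcal B$ be the event that $Z,G_0,\Gamma_1,\Gamma_2$ have norm at most $n^3$. Except with probability $e^{-n^3}$, $\mathcal B$ holds and all $\|\nu_{i,t}\|\le n^3$.

For the second modification, round the entries of $\rho_{i,t}$ in (6.8) to multiples of $2^{-3L}$, and write $\Pr''$ for the resulting law. On $\mathcal B$, this moves the conditional mean of an answer by at most $2^{-L}\eta$. When all $\|\nu_{i,t}\|\le n^3$, the density of the sequence of answers changes by a factor of at most $\exp(4sn^32^{-L})\le2$. Hence
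$${\Pr}'(\mathcal E)\le2\,{\Pr}''(\mathcal E\cap\mathcal B)+e^{-n^3}. \tag{6.9}$$

Under $\Pr''$, the first $t_0$ steps affect the continuations only through the state $\psi_{t_0}$ and the rounded vectors $\rho_{i,t}$. On $\mathcal B$ these data take at most $2^{S+CLs^2}$ values. For each fixed value, consider the procedure that runs both continuations using that value in place of the true data. The actual run always coincides with one of these procedures.

Each procedure is an algorithm of the kind treated in Theorem 4.2, with $2s\le m/4$ queries. Its randomness $(\omega,G_0,\Gamma_1,\Gamma_2)$ is independent of $Z$. It can produce (6.8) from the answer $D\hat x_t+\eta^2\nu$ as follows. It multiplies by $\mu I-G_0$, subtracts the known middle term, and adds an independent Gaussian vector with covariance
$$\eta^2I-\eta^4(\mu I-G_0)(\mu I-G_0)^T.$$
This matrix is positive definite when $\|G_0\|\le n^3$. Theorem 4.2 and a union bound now give
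$${\Pr}''(\mathcal E\cap\mathcal B)\le2^{S+CLs^2}\big(n^{-mJ/2}+e^{-n^3}\big).$$
Combine this with (6.7) and (6.9). □

*Proof of Theorem 2.2(b).* Since $mJ\log n\le n^3$, Lemmas 6.1 and 6.2 imply
$$mJ\log n\le C\,\big(LTJ+S+Ls^2+ns\delta^4\big). \tag{6.10}$$
By (6.1) and the definition of $J$, each of the first three terms is $O(mJ)$. For the last,
$$ns\delta^4=\frac{C_1^2\,s(LT)^2}{n}\le\frac{CJ\gamma(LT)^3}{n}\le CmJ .$$
Thus (6.10) says that $\log n\le C$, which is false for large $n$. □

## 7. Other limits on storage and products.

Faber and Manteuffel [12] characterized the matrices for which a short recurrence generates the orthogonal Krylov basis. Their theorem excludes one exact mechanism, and leaves open whether some other low-storage method converges about as fast. Embree [11] showed that restarting with exact shifts can fail, which concerns one strategy. Theorem 2.2 applies to all strategies in the model of §2. For symmetric matrices, Casulli, Kressner, and Shao [5] give guarantees for a compressed Lanczos method. Our theorem does not address that case.

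Building on Greenbaum's analysis [13], Musco, Musco, and Sidford [19] proved degree lower bounds for polynomials that are accurate on small intervals around the eigenvalues. These bounds concern the gap between exact and finite precision arithmetic. In Theorem 2.2, the fast method already works in finite precision.

Lower bounds for arbitrary matrix–vector algorithms appear in [4, 7, 9, 24]. The closest model is that of Dereziński, Epperly, and Meyer [9], who show that transpose-free solvers can need a number of products proportional to $n$. These results do not restrict storage, so they bind unrestarted Arnoldi as well. The use of (G2) is standard in this literature. The reduction of an adaptive algorithm to a statement about polynomials in §4 is in the spirit of [7].

Marsden, Sharan, Sidford, and Valiant [17] proved that optimal query complexity in nonsmooth convex optimization requires superlinear memory. Stronger tradeoffs for optimization and feasibility problems are in [2, 6, 18, 27]. In the argument of [17], a nonlinear oracle withholds information until the algorithm queries a special vector. A matrix–vector product cannot do this, which is why §6.2 is needed. Memory bounds for regression [23] concern a stream of random equations, not queries chosen by the algorithm. We know of no published storage separation between finite precision Arnoldi and general matrix–vector algorithms.

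Two devices in §6 are borrowed. Cutting a computation into epochs and taking a union bound over the initial state is due to Borodin and Cook [3], and a version of it is used in [17]. Continuing one past in two ways and subtracting the results is modeled on the forking argument of Pointcheval and Stern [20].

## 8. Conclusions.

For the nonsymmetric matrices constructed here, no choice of shifts, locking, purging, or compression recovers the convergence of unrestarted Arnoldi within small storage. Among transpose-free methods that tolerate random errors at logarithmic precision, matching $O(k\log n)$ Arnoldi steps up to logarithms requires $k^{2-o(1)}$ bits, for $k$ up to $n^{5/8}$.

Three questions remain open. The proof uses the errors in (2.1) to round real coefficients, so it does not cover error-free products. It uses the absence of transposed products in (6.4), so it does not cover two-sided methods or symmetric matrices. Finally, we have not given an algorithm that attains $k^2/\sqrt S$ products. The result is asymptotic, and the exponents in the tolerances have not been optimized.
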